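# Sharp exactness thresholds for $L_p$-norm regularization over permutation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problems over permutation matrices are often treated by relaxing the variable to a doubly stochastic matrix and adding a concave penalty. Jiang, Liu and Wen proved that the $L_p$-norm penalty ($0<p<1$) is exact once its weight makes the objective strongly concave. We give smaller thresholds, for global and for local minimizers, in terms of the curvature of the objective along the edges of the Birkhoff polytope. For every quadratic objective, they are necessary and sufficient when the linear term is arbitrary. For a fixed linear term we go further by cutting long cycles. For the quadratic assignment problem with independent random data, the concavity criterion requires a weight of order at least $n$, and we show that order $n^{1/4}\log n$ suffices. On the same instances, the unsmoothed model has fractional local minimizers up to a sharp threshold of order $\sqrt{n\log n}$, whose constant we determine.

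## 1. Introduction

We study the problem
$$\min_{X\in\Pi_n} f(X), \tag{1.1}$$
where $\Pi_n$ is the set of $n\times n$ permutation matrices and $n\ge2$. Its best known instance is the quadratic assignment problem (QAP), for which
$$f(X)=\operatorname{tr}(A^{\mathsf T}XBX^{\mathsf T}). \tag{1.2}$$
The convex hull of $\Pi_n$ is the Birkhoff polytope $\mathcal D_n$ of doubly stochastic matrices. For $0<p<1$, $\epsilon\ge0$ and $\sigma>0$, Jiang, Liu and Wen [13] introduced the model
$$\min_{X\in\mathcal D_n}F_\sigma(X):=f(X)+\sigma h(X),\qquad h(X)=\sum_{i,j}(X_{ij}+\epsilon)^p. \tag{1.3}$$
We call (1.3) *exact* if it has the same global solutions as (1.1). Let $\bar\nu_f$ bound the curvature of $f$ from above, as in (2.1) below. The main theorem of [13] (Theorem 3.2) states that (1.3) is exact if
$$\sigma>\max\{\bar\nu_f,0\}/\bar\nu_h,\qquad \bar\nu_h=p(1-p)(1+\epsilon)^{p-2}. \tag{1.4}$$
Under the same condition, all local minimizers are permutation matrices [13, Theorem 3.5].

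The size of $\sigma$ matters, because a large weight turns poor permutations into local minimizers. Our aim is to find out how much weight is really needed.

### 1.1. Related works

Most exactness results for (1.1) make the penalized objective concave. Bazaraa and Sherali [3] and Xia [21] did so with the penalty $-\|X\|_F^2$. Dym, Maron and Lipman [9] identified the least weight that achieves concavity for a quadratic objective. It is given by the largest eigenvalue of the Hessian restricted to matrices with zero row and column sums. This eigenvalue is also the best value of $\bar\nu_f$ in (1.4). Liu et al. [15] extended the concavity argument to general constant modulus sets.

A second approach bounds the weight by a Lipschitz constant of $f$. See Lucidi and Rinaldi [16] for integer programs, Jiang et al. [14] for nonnegative orthogonality constraints, and again [15].

It is known that full concavity is unnecessary. Tardella [20] showed that concavity along the edge directions of a polytope forces a minimum at a vertex. The same principle underlies pipage rounding [1] and the optimality conditions of Hager and Hungerford [11]. Maron and Lipman [18] applied it to $\mathcal D_n$, with a union bound over the edges, for randomly rotated Hessians with predominantly negative spectrum. Lyzinski et al. [17] proved exactness without a penalty for matching *correlated* random graphs. To our knowledge, the least weight in (1.3) has not been determined, and the case of independent data has not been analyzed.

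### 1.2. Our contribution

Let $\kappa\le\max\{\bar\nu_f,0\}$ be the largest curvature of $f$ along an edge direction of $\mathcal D_n$, defined in Section 2. Put
$$c_{\rm loc}=p(1-p)(\tfrac12+\epsilon)^{p-2},\qquad c_{\rm glob}=4\big(2(\tfrac12+\epsilon)^p-\epsilon^p-(1+\epsilon)^p\big). \tag{1.5}$$
We prove that (1.3) is exact if $\sigma>\kappa/c_{\rm glob}$, and that all its local minimizers are permutation matrices if $\sigma\ge\kappa/c_{\rm loc}$. For every quadratic $f$, each condition is also necessary if the conclusion is to hold for all linear terms. Thus no criterion that depends only on the Hessian can do better. Below the global threshold we find the exact worst-case gap.

Both the numerator and the denominator of (1.4) are improved. We always have $\bar\nu_h<c_{\rm loc}<c_{\rm glob}$. For $\epsilon=0$, the ratio $c_{\rm glob}/\bar\nu_h$ is about $4.04$ at $p=3/4$ and is unbounded as $p\to0$. For bandwidth problems on graphs of bounded degree, $\bar\nu_f/\kappa$ can be of order $n$ or more.

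We then prove a second criterion, which uses only short cycles and an averaged gradient bound. For QAP with independent bounded random entries, the weights compare as follows.

| Criterion | Order of $\sigma$ |
|---|---|
| (1.4) with the full Hessian, as in [13] (positive means) | $n^2$ |
| (1.4) with the restricted Hessian of [9] | at least $n$ |
| All local minimizers are permutations (Theorem 5.1, sharp for $\epsilon=0$) | $\sqrt{n\log n}$ |
| Exactness (Theorem 5.1) | $n^{1/4}\log n$ |

### 1.3. Notation

We write $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$. The norm $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_2$ is the spectral norm. The all-ones vector is $\mathbf e$, and $E_{ij}$ is a matrix unit. The optimal value of (1.1) is $f^*$, and $h_0$ is the constant value of $h$ on $\Pi_n$. We set
$$\psi(t)=(t+\epsilon)^p,\qquad \delta(X)=n-\|X\|^2,\qquad \Phi_\mu=f+\tfrac\mu2\,\delta .$$
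The function $\delta$ vanishes on $\Pi_n$ and is positive on $\mathcal D_n\setminus\Pi_n$.

### 1.4. Organization

Section 2 collects facts about cycles and about the penalty. The sharp thresholds are proved in Section 3, and the second criterion in Section 4. Section 5 treats random QAP. Section 6 discusses the bandwidth problem and the computation of $\kappa$. Section 7 concludes.

## 2. Preliminaries

Assume that $f$ is continuously differentiable near $\mathcal D_n$ and, as in [13], that
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac{\bar\nu_f}{2}\|Y-X\|^2,\qquad X,Y\in\mathcal D_n. \tag{2.1}$$
In all comparisons below, $\bar\nu_f$ is the least such constant.

A *cycle matrix* is a matrix
$$D=\sum_{s=1}^{\ell}(E_{i_sj_s}-E_{i_{s+1}j_s}),\qquad \ell\ge2,\quad i_{\ell+1}=i_1,$$
with distinct rows $i_1,\dots,i_\ell$ and distinct columns $j_1,\dots,j_\ell$. We write $\ell=\ell(D)$, so that $\|D\|^2=2\ell(D)$.

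Let $\kappa_k$ be the least nonnegative number such that
$$f(X+tD)\le f(X)+t\langle\nabla f(X),D\rangle+\kappa_k\,\ell(D)\,t^2 \tag{2.2}$$
whenever $D$ is a cycle matrix with $\ell(D)\le k$ and $X,X+tD\in\mathcal D_n$. Put $\kappa=\kappa_n$. By (2.1), $\kappa\le\max\{\bar\nu_f,0\}$. For $\mu\ge\kappa$, the function $\Phi_\mu$ is concave on every segment of $\mathcal D_n$ parallel to a cycle matrix. If $f$ is quadratic, then
$$\kappa=\max\Big\{0,\ \max_D\frac{\langle D,\nabla^2f[D]\rangle}{\|D\|^2}\Big\}, \tag{2.3}$$
where $D$ ranges over cycle matrices. For (1.2), the quotient equals $f(D)/\ell(D)$.

For $X\in\mathcal D_n\setminus\Pi_n$, let $\mathcal G(X)$ be the bipartite graph whose edges are the positions with $0<X_{ij}<1$. Its vertices are the rows and columns containing such positions. All degrees are at least two, so $\mathcal G(X)$ has a cycle. Each cycle gives a cycle matrix $D$ with $X\pm tD\in\mathcal D_n$ for small $t$.

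Every cycle matrix can be written as $D=P-Q$ with $P,Q\in\Pi_n$. No other permutation matrix is supported in the support $S$ of $P+Q$. Put $\omega(X)=\sum_{(i,j)\notin S}X_{ij}$. Separating $P$ and $Q$ from the other terms in a Birkhoff decomposition of $X\in\mathcal D_n$ gives
$$X=(1-\theta)Y+\theta Z,\qquad Y\in[P,Q],\quad Z\in\mathcal D_n,\quad 0\le\theta\le\min\{1,\omega(X)\}. \tag{2.4}$$
In particular, $\|X-Y\|\le\sqrt{2n}\,\omega(X)$.

We turn to the penalty. On $(0,\infty)$ we have $\psi''<0$, $\psi'''>0$ and $\psi''''<0$.

**Lemma 2.1.** *For $x>0$, the function $g_x(s)=\psi(x+\sqrt s)+\psi(x-\sqrt s)$ is strictly concave on $[0,x^2]$, with right derivative $\psi''(x)$ at $0$.*

*Proof.* The function is continuous on $[0,x^2]$. For $0<s<x^2$,
$$g_x'(s)=\frac12\int_0^1\big(\psi''(x+u\sqrt s)+\psi''(x-u\sqrt s)\big)\,du .$$
This tends to $\psi''(x)$ as $s\to0$. It is strictly decreasing in $s$ because $\psi''$ is strictly concave. ∎

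For $|t|\le\frac12$, define
$$c(t)=\frac{2\psi(\frac12)-\psi(\frac12+t)-\psi(\frac12-t)}{t^2},\qquad c(0)=-\psi''(\tfrac12).$$
By Lemma 2.1, $c$ is continuous and strictly increasing in $|t|$, from $c(0)=c_{\rm loc}$ to $c(\frac12)=c_{\rm glob}$. Also $\bar\nu_h=-\psi''(1)<c_{\rm loc}$. If $D=P-Q$ is a cycle matrix and $M=(P+Q)/2$, then
$$h(M+tD)-h(M)=-\ell(D)\,t^2c(t),\qquad |t|\le\tfrac12. \tag{2.5}$$

Let $\gamma_k=k\psi(1/k)-\psi(1)-(k-1)\psi(0)$. This is the excess penalty of a row with $k$ entries equal to $1/k$.

**Proposition 2.2.** *For $X\in\mathcal D_n$, $\sigma>0$ and $\mu\ge0$,*
$$\tfrac\mu2\,\delta(X)-\sigma\big(h(X)-h_0\big)\le n\max_{1\le k\le n}\Big\{\tfrac\mu2\big(1-\tfrac1k\big)-\sigma\gamma_k\Big\}. \tag{2.6}$$
*The right side is zero if and only if $\mu\le\sigma c_{\rm glob}$.*

*Proof.* The left side is a sum over rows, so consider a minimizer $y$ of $\sigma\sum_j\psi(y_j)+\frac\mu2\|y\|^2$ on the unit simplex. Suppose two of its coordinates are $x+d$ and $x-d$ with $0<d<x$. Replace them by $x\pm\sqrt s$. The objective becomes $\sigma g_x(s)+\mu s$ plus a constant. This is strictly concave, so it cannot be minimal at the interior point $s=d^2$. Hence all positive coordinates of $y$ are equal, which proves (2.6).

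The term $k=1$ in the maximum is zero. For $k\ge2$, in the notation of divided differences,
$$\frac{\gamma_k}{1-1/k}=-\psi[0,\tfrac1k,1]\ \ge\ -\psi[0,\tfrac12,1]=\frac{c_{\rm glob}}2 .$$
The inequality follows from $\psi'''>0$, and it is an equality for $k=2$. This proves the last assertion. ∎

Inequality (2.6) is an analogue of the bounds of Harremoës and Topsøe [12] between entropy and the index of coincidence. The two-coordinate argument is of the kind used by Bollobás [4].

Taking $\mu=\sigma c_{\rm glob}$, we obtain
$$F_\sigma(X)-\sigma h_0\ \ge\ \Phi_{\sigma c_{\rm glob}}(X)\quad\text{on }\mathcal D_n,\qquad\text{with equality on }\Pi_n. \tag{2.7}$$
Consequently, (1.3) is exact whenever all minimizers of $\Phi_{\sigma c_{\rm glob}}$ over $\mathcal D_n$ lie in $\Pi_n$.

## 3. Sharp thresholds for the $L_p$-norm regularization model

We treat global minimizers in Section 3.1 and local minimizers in Section 3.2. Section 3.3 shows that neither threshold can be lowered.

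### 3.1. Global minimizers

We use the following form of pipage rounding [1].

**Algorithm 1 (cycle rounding).** Given $X\in\mathcal D_n$ and $\mu\ge\kappa$, repeat the following steps while $X\notin\Pi_n$.

1. Find a cycle of $\mathcal G(X)$, with cycle matrix $D$.
2. Compute the interval $[t_-,t_+]=\{t: X+tD\ge0\}$.
3. Replace $X$ by whichever of $X+t_-D$ and $X+t_+D$ has the smaller value of $\Phi_\mu$.

**Lemma 3.1.** *Algorithm 1 stops within $n^2-n$ iterations at some $P\in\Pi_n$ with $f(P)\le\Phi_\mu(X)$.*

*Proof.* Each iteration creates a zero entry and destroys none. By concavity along the segment, $\Phi_\mu$ does not increase. Finally, $\Phi_\mu(P)=f(P)$. ∎

**Theorem 3.2.** *If $\sigma>\kappa/c_{\rm glob}$, then (1.3) is exact. Moreover, for every $\sigma>0$ and $X\in\mathcal D_n$, Algorithm 1 with $\mu=\kappa$ returns $P\in\Pi_n$ with*
$$F_\sigma(P)\le F_\sigma(X)+n\max_{1\le k\le n}\Big\{\tfrac\kappa2\big(1-\tfrac1k\big)-\sigma\gamma_k\Big\}. \tag{3.1}$$
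*The last term is best possible for all $n,p,\epsilon,\kappa$ and $\sigma$.*

*Proof.* Suppose $\sigma c_{\rm glob}>\kappa$ and $X\notin\Pi_n$. Lemma 3.1 gives $\Phi_{\sigma c_{\rm glob}}(X)>\Phi_\kappa(X)\ge f^*$, so exactness follows from (2.7).

For general $\sigma$, Lemma 3.1 gives
$$F_\sigma(P)-F_\sigma(X)\le\tfrac\kappa2\,\delta(X)-\sigma\big(h(X)-h_0\big),$$
and (2.6) yields (3.1).

For sharpness, take $f=\frac\kappa2\|X\|^2$, which is of the form (1.2). Let $k$ attain the maximum, and let $X$ be a circulant matrix with $k$ entries $1/k$ in each row. Then (3.1) is an equality for every $P\in\Pi_n$. ∎

If $\sigma\ge\kappa/c_{\rm glob}$, one may instead run Algorithm 1 with $\mu=\sigma c_{\rm glob}$. By (2.7), this rounds any feasible point without increasing $F_\sigma$, and the value of $\kappa$ is not needed.

### 3.2. Local minimizers

Condition (1.4) uses the curvature of $\psi$ at $1$. The two entries that a cycle meets in one row cannot both be near $1$, and this gives a better constant.

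**Theorem 3.3.** *If $\sigma>0$ and $\sigma\ge\kappa/c_{\rm loc}$, then every local minimizer of (1.3) is a permutation matrix.*

*Proof.* Let $X\in\mathcal D_n\setminus\Pi_n$, and let $D$ come from a cycle of $\mathcal G(X)$. In each of its rows, the cycle meets two entries $x,y>0$ with $x+y\le1$. Since $\psi''$ is concave and increasing,
$$\psi''(x)+\psi''(y)\le2\psi''\big(\tfrac{x+y}2\big)\le-2c_{\rm loc}.$$
For small $t>0$, Lemma 2.1 gives $\psi(x+t)+\psi(x-t)-2\psi(x)<t^2\psi''(x)$. Summing over the cycle and using (2.2), we get
$$F_\sigma(X+tD)+F_\sigma(X-tD)-2F_\sigma(X)<2\ell(D)\,t^2(\kappa-\sigma c_{\rm loc})\le0 .$$
Hence $X$ is not a local minimizer. ∎

### 3.3. Necessity of the thresholds

Adding a linear function to $f$ changes neither (1.4) nor $\kappa$. The next theorem shows that our conditions are the best with this property, for each quadratic objective separately. Write $F_\sigma^C=F_\sigma+\langle C,\cdot\rangle$.

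**Theorem 3.4.** *Let $f$ be quadratic and $\sigma>0$.*

*(i) All global minimizers of $F^C_\sigma$ over $\mathcal D_n$ lie in $\Pi_n$, for every $C\in\mathbb R^{n\times n}$, if and only if $\sigma>\kappa/c_{\rm glob}$.*

*(ii) All local minimizers of $F^C_\sigma$ over $\mathcal D_n$ lie in $\Pi_n$, for every $C\in\mathbb R^{n\times n}$, if and only if $\sigma\ge\kappa/c_{\rm loc}$.*

*Proof.* Sufficiency follows from Theorems 3.2 and 3.3. For necessity we may assume $\kappa>0$. Let $D=P-Q$ attain the maximum in (2.3), and let $M=(P+Q)/2$.

Decompose $X\in\mathcal D_n$ as in (2.4). By concavity of $h$,
$$h(X)\ge h(Y)-\omega(X)\big(\max_{\mathcal D_n}h-\min_{\mathcal D_n}h\big).$$
Also, $f-\langle\nabla f(M),\cdot\rangle$ is Lipschitz on $\mathcal D_n$. Hence $\tilde F=F_\sigma-\langle\nabla f(M),\cdot\rangle$ satisfies $\tilde F(X)\ge\tilde F(Y)-R\,\omega(X)$ for some $R$ independent of $X$.

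Define $C$ by $\langle C,X\rangle=R\,\omega(X)-\langle\nabla f(M),X\rangle$. Then $F^C_\sigma(X)\ge F^C_\sigma(Y)$. On the edge $[P,Q]$, (2.5) gives
$$F^C_\sigma(M+tD)-F^C_\sigma(M)=\ell(D)\,t^2\big(\kappa-\sigma c(t)\big).$$
If $\sigma c_{\rm glob}\le\kappa$, this is nonnegative on the whole edge, so $M$ is a global minimizer. If $\sigma c_{\rm loc}<\kappa$, it is nonnegative for small $|t|$. Since $Y\to M$ as $X\to M$, the point $M$ is then a local minimizer. ∎

## 4. An enhanced threshold by cutting long cycles

By Theorem 3.4, any further improvement must use first-order information. We show that long cycles can be disregarded when the gradient is not too large on average. The idea of breaking a long alternating cycle into short pieces comes from the rounding procedure of Arora, Frieze and Kaplan [2].

For $r\le n/2$, let $\mathcal W_r$ be the set of sums of $r$ cycle matrices with two rows each, having pairwise disjoint rows and pairwise disjoint columns. Define
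$$G_r=\max\{\langle\nabla f(X),W\rangle: X\in\mathcal D_n,\ W\in\mathcal W_r\}.$$
We need a standard property of graphs of large girth.

**Lemma 4.1.** *Let $s=\lceil\log_2(2n)\rceil$. Suppose a nonempty graph has at most $2n$ vertices, minimum degree at least two, and no cycle with at most $2ms$ edges. Then it contains a path on $m$ vertices, all of degree two.*

*Proof.* The claim is clear if some component is a cycle. Otherwise, suppress all vertices of degree two to obtain a multigraph of minimum degree at least three. It has a cycle with at most $2s$ edges, counting loops and double edges as cycles. Indeed, if it had none, a ball of radius $s$ would contain at least $1+3(2^s-1)>2n$ vertices.

The corresponding cycle of the original graph has more than $2ms$ edges. So one of the suppressed paths has more than $m$ edges, and hence at least $m$ inner vertices. ∎

**Theorem 4.2.** *Let $8\le r\le n/2$ and $K=4r\lceil\log_2(2n)\rceil$. Then (1.3) is exact if*
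$$\sigma c_{\rm glob}>\max\{2\kappa_K,\ 4G_r/r^2\}. \tag{4.1}$$

*Proof.* Put $\mu=\sigma c_{\rm glob}$. By (2.7), it suffices to show that no $X\notin\Pi_n$ minimizes $\Phi_\mu$ over $\mathcal D_n$. Suppose one does.

Let $D$ be a cycle matrix with $\ell(D)\le K$, and let $t>0$ satisfy $X-tD\in\mathcal D_n$. By (2.2),
$$0\le\Phi_\mu(X-tD)-\Phi_\mu(X)\le-t\langle\nabla\Phi_\mu(X),D\rangle-(\mu-\kappa_K)\,\ell(D)\,t^2 .$$
Since $\mu>2\kappa_K$, it follows that
$$-\langle\nabla\Phi_\mu(X),D\rangle\ge\tfrac\mu2\,\ell(D)\,t>0. \tag{4.2}$$
This cannot hold for both $D$ and $-D$. Hence $\mathcal G(X)$ has no cycle with at most $2K$ edges.

By Lemma 4.1, $\mathcal G(X)$ contains a path $i_1,j_1,\dots,i_{2r},j_{2r}$ of alternating rows and columns, all of degree two. The row and column sums then give some $t\in(0,1)$ such that, along the path,
$$X_{i_sj_s}=t,\qquad X_{i_{s+1}j_s}=1-t .$$
For $1\le a\le r$ and $b=a+r$, close a piece of the path in two ways:
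$$D_a=\sum_{s=a}^{b}E_{i_sj_s}-\sum_{s=a}^{b-1}E_{i_{s+1}j_s}-E_{i_aj_b},$$
$$D_a'=\sum_{s=a}^{b-1}E_{i_{s+1}j_s}-\sum_{s=a+1}^{b-1}E_{i_sj_s}-E_{i_bj_a}.$$
These are cycle matrices with $r+1$ and $r$ rows, respectively. Both $X-tD_a$ and $X-(1-t)D_a'$ belong to $\mathcal D_n$. In the sum of the two cycle matrices almost everything cancels:
$$W_a:=-(D_a+D_a')=E_{i_aj_b}+E_{i_bj_a}-E_{i_aj_a}-E_{i_bj_b}.$$
Adding the two instances of (4.2) gives $\langle\nabla\Phi_\mu(X),W_a\rangle\ge\mu r/2$. Since $\nabla f(X)=\nabla\Phi_\mu(X)+\mu X$ and $\langle X,W_a\rangle\ge-2$,
$$\langle\nabla f(X),W_a\rangle\ge\mu r/2-2\mu\ge\mu r/4 .$$
Finally, $W_1+\dots+W_r\in\mathcal W_r$. Thus $G_r\ge\mu r^2/4$, which contradicts (4.1). ∎

The proof also covers the quadratic penalty of [3, 9, 15, 21]: all minimizers of $\Phi_\mu$ are permutation matrices once $\mu$ exceeds the right side of (4.1).

## 5. Thresholds for random QAP

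In this section $f$ is given by (1.2), with no added linear term. The matrices $A$ and $B$ are independent and symmetric, with zero diagonals. The entries above the diagonal of each matrix are i.i.d. from a fixed bounded distribution. Their means are $m_A,m_B$, and their standard deviations are $\alpha,\beta>0$. Examples are uniform entries and, after a change of sign, the matching of two independent dense Erdős–Rényi graphs.

"With high probability" (w.h.p.) means with probability tending to one, and $o_P$ refers to convergence in probability. Constants may depend on the two distributions. We use the Hoeffding, Efron–Stein and Gaussian concentration inequalities in their standard forms [5].

**Theorem 5.1.** *Let $T_n=4\sqrt2\,\alpha\beta\sqrt{n\log n}$. Fix $p$, $\epsilon$ and $\eta\in(0,1)$.*

*(i) There is a constant $C_0$ such that, w.h.p., (1.3) is exact for all $\sigma\ge C_0\,n^{1/4}\log n/c_{\rm glob}$.*

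*(ii) We have $\kappa=(1+o_P(1))\,T_n$, whereas $\bar\nu_f\ge(8-o_P(1))\,\alpha\beta n$.*

*(iii) W.h.p., for all $\sigma\ge(1+\eta)T_n/c_{\rm loc}$, every local minimizer of (1.3) lies in $\Pi_n$. If $\epsilon=0$, then w.h.p., for all $0<\sigma\le(1-\eta)T_n/c_{\rm loc}$, some local minimizer lies outside $\Pi_n$.*

We first remove the means. With $J=\mathbf e\mathbf e^{\mathsf T}$, write
$$A=m_A(J-I)+\alpha\tilde A,\qquad B=m_B(J-I)+\beta\tilde B,\qquad q(X)=\langle\tilde A,X\tilde BX^{\mathsf T}\rangle .$$
For a cycle matrix $D$, for $P,Q\in\Pi_n$, and for $X\in\mathcal D_n$ and $W\in\mathcal W_r$, we have
$$\begin{aligned}f(D)&=\alpha\beta\,q(D)+O(\ell(D)),\\ f(P)-f(Q)&=\alpha\beta\,\big(q(P)-q(Q)\big),\\ \langle\nabla f(X),W\rangle&=2\alpha\beta\,\langle\tilde AX\tilde B,W\rangle+O(r).\end{aligned} \tag{5.1}$$
In the first and third lines, the terms containing $J$ vanish because $D$ and $W$ have zero row and column sums. The remaining terms containing $I$ are sums of $O(\ell(D))$ or $O(r)$ bounded numbers. The second line follows from $P(J-I)P^{\mathsf T}=J-I$.

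### 5.1. Global exactness

**Lemma 5.2.** *There is a constant $C_1$ such that, w.h.p., for all $k\ge2$ and $1\le r\le n/2$,*
$$\kappa_k\le C_1\sqrt{k\log n},\qquad G_r\le C_1\,n\sqrt{r\log n}.$$

*Proof.* Condition on $B$. If $\ell(D)=\ell$, then $q(D)$ is a sum of at most $\ell^2$ independent, centered, bounded terms. For a large constant $C_2$, Hoeffding's inequality gives
$$\mathbb P\big(q(D)>C_2\,\ell\sqrt{\ell\log n}\big)\le n^{-3\ell}.$$
There are at most $n^{2\ell}$ such matrices $D$. A union bound and (5.1) prove the first estimate.

The quantity $\langle\tilde AX\tilde B,W\rangle$ is linear in $X$, so it is maximized at some $P\in\Pi_n$. There it equals $\langle\tilde A,W\tilde BP^{\mathsf T}\rangle$. The matrix $W\tilde BP^{\mathsf T}$ has bounded entries and at most $2r$ nonzero rows. We therefore have a sum of at most $2rn$ independent, centered, bounded terms. For large $C_2$, it exceeds $C_2n\sqrt{r\log n}$ with probability at most $n^{-4n}$. For each $r$ there are at most $n^{n+4r}\le n^{3n}$ pairs $(P,W)$. A union bound and (5.1) finish the proof. ∎

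*Proof of Theorem 5.1(i).* Apply Theorem 4.2 with $r=\lceil\sqrt n\,\rceil$, so that $K=O(\sqrt n\log n)$. By Lemma 5.2, w.h.p.,
$$\kappa_K=O(n^{1/4}\log n),\qquad G_r/r^2=O(n^{1/4}\sqrt{\log n}).\qquad∎$$

### 5.2. The curvature along cycles

To find the constant in $\kappa$, we compare $q$ with the Gaussian process
$$H(X)=\sqrt2\sum_{i,j,k,l}g_{ijkl}X_{ij}X_{kl},\qquad \mathbb E\,H(X)H(Y)=2\langle X,Y\rangle^2,$$
where the $g_{ijkl}$ are independent standard normal variables. We use two known results.

* **Hanson–Wright inequality [19].** Let $z$ have independent centered coordinates bounded by a constant, and let $N$ be a matrix. Then, for a constant $c_0>0$,
$$\mathbb P\big(|z^{\mathsf T}Nz-\mathbb E\,z^{\mathsf T}Nz|>t\big)\le2\exp\big(-c_0\min\{t^2/\|N\|^2,\ t/\|N\|_2\}\big).$$
* **Sudakov–Fernique error bound [6].** If the covariances of two centered Gaussian vectors in $\mathbb R^m$ differ entrywise by at most $\gamma$, then their expected maxima differ by $O(\sqrt{\gamma\log m})$.

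Let $\mathcal S$ consist of all permutation matrices and all cycle matrices. Then $|\mathcal S|\le n!+(n!)^2\le n^{2n}$.

**Lemma 5.3.** *Fix $R>0$. For each $n$, let $\mathcal L$ be a nonempty deterministic family of at most $n^{2n}$ functionals $L(\varphi)=\sum_{s=1}^3w_s\varphi(X_s)$, with $X_s\in\mathcal S$ and $|w_s|\le R$. Then*
$$\max_{L\in\mathcal L}L(q)=\mathbb E\max_{L\in\mathcal L}L(H)+o_P(n^{3/2}).$$

*Proof.* Write $q(X)=\langle\xi,v(X)\rangle$, where
$$\xi=(\tilde A_{ik})_{i<k},\qquad v(X)=\big(2(X\tilde BX^{\mathsf T})_{ik}\big)_{i<k}.$$
For $X\in\mathcal S$, we have $\|X\|_2\le2$, and the entries of $X\tilde BX^{\mathsf T}$ are $O(1)$. For $X,Y\in\mathcal S$, put $V=X^{\mathsf T}Y$, so that $\|V\|_2\le4$. Restoring the diagonal terms gives
$$\langle v(X),v(Y)\rangle=2\operatorname{tr}(\tilde BV\tilde BV^{\mathsf T})+O(n).$$
Moreover,
$$\mathbb E\operatorname{tr}(\tilde BV\tilde BV^{\mathsf T})=\sum_{j\ne l}(V_{jj}V_{ll}+V_{jl}V_{lj})=\langle X,Y\rangle^2+O(n).$$
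The trace is a quadratic form in $(\tilde B_{jl})_{j<l}$. Its symmetric matrix has spectral norm at most $32$, and hence Frobenius norm at most $32n$. The Hanson–Wright inequality and a union bound over at most $n^{4n}$ pairs show that, w.h.p.,
$$\langle v(X),v(Y)\rangle=2\langle X,Y\rangle^2+O(n^{3/2}\sqrt{\log n})\qquad\text{for all }X,Y\in\mathcal S. \tag{5.2}$$

Fix $B$ satisfying (5.2). Then $L(q)=\langle\xi,v_L\rangle$, where $v_L$ has bounded coordinates. By the Efron–Stein inequality, $\max_L\langle\xi,v_L\rangle$ has variance $O(n^2)$. It remains to estimate its mean.

We use Lindeberg's method, as in [7]. Put $\lambda=n^{-1/3}$ and
$$\Psi(x)=\lambda^{-1}\log\sum_Le^{\lambda\langle x,v_L\rangle}.$$
This differs from $\max_L\langle x,v_L\rangle$ by at most $\lambda^{-1}\log|\mathcal L|=O(n^{4/3}\log n)$. Its third derivative in each coordinate is $O(\lambda^2)$. Replace the coordinates of $\xi$ one at a time by independent standard normal variables. The first two moments agree, so Taylor's formula bounds the total change in $\mathbb E\Psi$ by $O(n^2\lambda^2)=O(n^{4/3})$.

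We have reached a Gaussian vector with covariances $\langle v_L,v_{L'}\rangle$. By (5.2) and [6], its expected maximum differs from $\mathbb E\max_LL(H)$ by $O(n^{5/4}\log n)$. All these errors are $o(n^{3/2})$. ∎

Let $\mathcal H$ be the set of cycle matrices with $\ell(D)=n$. Each equals $P-Q$ for a unique pair $P,Q\in\Pi_n$, and
$$|\mathcal H|=n!\,(n-1)!=n^{2n}e^{-O(n)}.$$
Put $\tau=4\sqrt2\,n^{3/2}\sqrt{\log n}$. Recall that $m$ centered Gaussian variables of variance at most $s^2$ have expected maximum at most $s\sqrt{2\log m}$. For $m=n^{2n}$ and $s^2=8n^2$, this bound equals $\tau$.

The next lemma combines a weak second moment estimate with concentration. This device is due to Frieze [10]; see Du, Gong and Huang [8] for a related analysis of the optimal alignment of two random graphs.

**Lemma 5.4.** $\mathbb E\max_{D\in\mathcal H}H(D)=(1+o(1))\,\tau$.

*Proof.* Each $H(D)$ has variance $8n^2$, which gives the upper bound.

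Put $Z_D=H(D)/(\sqrt8\,n)$ and $u=2\sqrt{n\log n}$. Let $U$ count the $D\in\mathcal H$ with $Z_D\ge u$. Then
$$\mathbb EU=|\mathcal H|\,e^{-u^2/2-O(\log n)}.$$
Suppose the supports of $D$ and $D'$ share $j$ positions, and let $x=j/(2n)$. The correlation of $Z_D$ and $Z_{D'}$ is at most $x^2$. Since $1/(1+x^2)\ge1-x/2$,
$$\mathbb P(Z_D\ge u,\ Z_{D'}\ge u)\le\mathbb P(Z_D+Z_{D'}\ge2u)\le e^{-u^2/(1+x^2)}\le e^{-u^2}n^{j}.$$

For fixed $D$, there are at most $9^nn^{2n-j}$ such matrices $D'=P'-Q'$. To see this, assign each of the $2n$ positions of $D$ to $P'$, to $Q'$ or to neither. Then choose a column for each of the remaining $2n-j$ ones of $P'$ and $Q'$. Therefore
$$\mathbb EU^2\le|\mathcal H|\,(2n+1)\,9^nn^{2n}e^{-u^2},$$
and so $\mathbb P(U>0)\ge(\mathbb EU)^2/\mathbb EU^2\ge e^{-O(n)}$.

On the other hand, Gaussian concentration gives
$$\mathbb P(U>0)\le\exp\big(-\tfrac12(u-\mathbb E\max_DZ_D)_+^2\big).$$
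Hence $\mathbb E\max_DZ_D\ge u-O(\sqrt n)$. Since $\sqrt8\,nu=\tau$, the lemma follows. ∎

*Proof of Theorem 5.1(ii).* Lemmas 5.3 and 5.4 give
$$\max_{D\in\mathcal H}q(D)=(1+o_P(1))\,\tau. \tag{5.3}$$
Since $T_n=\alpha\beta\tau/n$, (2.3) and (5.1) imply $\kappa\ge(1-o_P(1))T_n$.

For the upper bound, use Lemma 5.2 to fix $\rho>0$ such that $\kappa_{\lfloor\rho n\rfloor}\le T_n$ w.h.p. For cycles with $\ell(D)>\rho n$, apply Lemma 5.3 to the functionals $L(\varphi)=n\varphi(D)/\ell(D)$. Each $L(H)$ has variance $8n^2$, so $\max_LL(q)\le(1+o_P(1))\tau$. By (5.1), $\kappa\le(1+o_P(1))T_n$.

By Wigner's semicircle law, the second largest eigenvalues of $\tilde A$ and $\tilde B$ are at least $(2-o_P(1))\sqrt n$. So there are unit vectors $x,y\perp\mathbf e$ with
$$x^{\mathsf T}Ax\ge(2-o_P(1))\,\alpha\sqrt n,\qquad y^{\mathsf T}By\ge(2-o_P(1))\,\beta\sqrt n .$$
The direction $xy^{\mathsf T}$ is feasible at $J/n$. Hence $\bar\nu_f\ge2(x^{\mathsf T}Ax)(y^{\mathsf T}By)$, which proves the claim. ∎

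For QAP, [13] uses the largest eigenvalue of the full Hessian. If $m_Am_B>0$, the direction $J$ shows that this eigenvalue is at least $(2+o_P(1))m_Am_Bn^2$.

### 5.3. The transition for local minimizers

*Proof of Theorem 5.1(iii).* The first assertion follows from part (ii) and Theorem 3.3. For the second, let $D=P-Q$ attain the maximum in (5.3), and let $M=(P+Q)/2$.

We first show that the two ends of this edge have nearly equal values. Fix $\lambda\in(0,1)$. For $D'=P'-Q'\in\mathcal H$, consider
$$L(\varphi)=\varphi(D')+\lambda\big(\varphi(P')-\varphi(Q')\big).$$
We have $\langle P',Q'\rangle=0$ and $\langle D',P'\rangle^2=\langle D',Q'\rangle^2$. Thus $L(H)$ has variance $(8+4\lambda^2)n^2$, and $\mathbb E\max_LL(H)\le(1+\lambda^2/4)\tau$. Apply Lemma 5.3 and take $D'=\pm D$ to get
$$q(D)+\lambda\,|q(P)-q(Q)|\le\big(1+\lambda^2/4+o_P(1)\big)\,\tau .$$
By (5.3), $|q(P)-q(Q)|\le(\lambda/4+o_P(1))\tau$. Since $\lambda$ is arbitrary, (5.1) yields
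$$f(P)-f(Q)=o_P(nT_n),\qquad f(D)=(1+o_P(1))\,nT_n .$$

By (2.5),
$$F_\sigma(M+tD)-F_\sigma(M)=t\big(f(P)-f(Q)\big)+t^2\big(f(D)-n\sigma c(t)\big).$$
Fix $t_0\in(0,\frac12)$ with $(1-\eta)c(t_0)\le(1-\eta/2)c_{\rm loc}$. Uniformly for $\sigma\le(1-\eta)T_n/c_{\rm loc}$, the right side at $t=\pm t_0$ is at least $(\eta t_0^2/2-o_P(1))\,nT_n$. So w.h.p., for every such $\sigma$, the minimum over $|t|\le t_0$ is attained at an interior point $Y_0=M+t^*D$.

It remains to consider points off the edge. Let $\epsilon=0$, and let $S$ be the support of $P+Q$. The function $f+\sigma\sum_{(i,j)\in S}X_{ij}^p$ is Lipschitz near $Y_0$, and $\sum_{(i,j)\notin S}X_{ij}^p\ge\omega(X)^p$. Take $Y$ as in (2.4). For some $R$ and all $X\in\mathcal D_n$ sufficiently close to $Y_0$,
$$F_\sigma(X)\ge F_\sigma(Y)-R\,\omega(X)+\sigma\,\omega(X)^p\ge F_\sigma(Y)\ge F_\sigma(Y_0).$$
Thus $Y_0\notin\Pi_n$ is a local minimizer of (1.3). ∎

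## 6. Application to bandwidth minimization and computation of $\kappa$

Any upper bound on $\kappa$ may be used in Theorems 3.2 and 3.3. The following one is useful for sparse data.

**Proposition 6.1.** *For (1.2),*
$$\kappa\le2\Big(\max_{j,l}B_{jl}-\min_{j,l}B_{jl}\Big)\max_i\sum_k|A_{ik}| .$$

*Proof.* We have $f(D)=\langle A,DBD^{\mathsf T}\rangle$. The matrix $DBD^{\mathsf T}$ has at most $\ell(D)$ nonzero rows. Each nonzero entry has the form $B_{jl}-B_{jl'}-B_{j'l}+B_{j'l'}$. Now apply (2.3). ∎

In the bandwidth problem of [13, Section 7], $A$ is the adjacency matrix of a graph and $B_{jl}=\max\{|j-l|-m,0\}$. Suppose the graph is simple with maximum degree $\Delta\ge1$, and let $n\ge8$ and $0\le m\le n/2$. Then
$$\kappa\le2\Delta n,\qquad \bar\nu_f\ge\tfrac14\,n\lfloor n/8\rfloor .$$
The first bound is Proposition 6.1. For the second, let $x$ have entries $1$ and $-1$ at the ends of one edge and zeros elsewhere. Then $x^{\mathsf T}Ax=-\|x\|^2$. With $r=\lfloor n/8\rfloor$, let $y$ be $1$ on the first $r$ coordinates, $-1$ on the last $r$, and zero elsewhere. Then
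$$y^{\mathsf T}By\le2r^2(3r-n/2)\le-\tfrac18\,rn\,\|y\|^2 .$$
The direction $xy^{\mathsf T}$ gives $\bar\nu_f\ge rn/4$. Our explicit threshold is therefore smaller than (1.4) by a factor of order at least $n/\Delta$.

In general, no efficiently computable bound can approximate $\kappa$.

**Proposition 6.2.** *For (1.2) with integer data, deciding whether $\kappa>0$ is NP-complete. Hence, unless $\mathrm P=\mathrm{NP}$, the thresholds of Theorem 3.4 cannot be approximated within any finite factor in polynomial time.*

*Proof.* A cycle matrix with $f(D)>0$ is a certificate. For hardness, take an instance $S_1,\dots,S_m$ of Exact Cover on a ground set $\Omega$. Put $N=2m+1$ and $n=2N$. Name the first $N$ coordinates of $y\in\mathbb R^n$ as $w,x_1,\dots,x_m,z_1,\dots,z_m$. Define the symmetric integer matrix $B$ by
$$y^{\mathsf T}By=w^2-\sum_{u\in\Omega}\Big(\sum_{s:\,u\in S_s}x_s-w\Big)^2-\sum_{s=1}^m(x_s+z_s-w)^2 .$$
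For $y\in\{0,\pm1\}^n$, this is positive exactly when $w=\pm1$ and all the subtracted squares vanish. After a change of sign, we may take $w=1$. The conditions then say that $x$ is the indicator vector of an exact cover and that $z_s=1-x_s$. The last $N$ coordinates are free, so they can be chosen to make $\mathbf e^{\mathsf T}y=0$.

Let $a$ have $N$ ones and $N$ zeros, and put $A=aa^{\mathsf T}$. Then $f(D)=y^{\mathsf T}By$ with $y=D^{\mathsf T}a\in\{0,\pm1\}^n$. Every nonzero $y\in\{0,\pm1\}^n$ with zero sum arises in this way. Indeed, let the rows of the cycle alternate between ones and zeros of $a$, and let its columns alternate between the positive and negative entries of $y$. Thus $\kappa>0$ if and only if an exact cover exists. ∎

## 7. Concluding remarks

We have replaced the concavity condition (1.4) by two thresholds that are optimal for each quadratic objective with an arbitrary linear term. For a fixed objective, cutting long cycles can lower the global threshold further. On random QAP with $\epsilon=0$, this separates the two notions by a power of $n$. The model is exact from order $n^{1/4}\log n$ on, while fractional local minimizers survive up to order $\sqrt{n\log n}$.

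Two questions remain open. We have no lower bound matching the exponent $1/4$, and the true global threshold for random QAP may be much smaller. Also, the existence of fractional local minimizers in Theorem 5.1(iii) is proved only for $\epsilon=0$. It would be interesting to know whether the same transition occurs for fixed $\epsilon>0$.
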